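# Continuous Maps with $n$ Inputs and $m$ Outputs Have Kolmogorov–Arnold Networks of Size $\Theta(n+m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Arnold theorem represents a continuous map $[0,1]^n\to\mathbb R^m$ using $(2n+1)(n+m)$ univariate functions. If these functions must be differentiable, at least $nm$ are needed even for linear maps. We prove that $O(n+m)$ continuous univariate functions represent every continuous map exactly, which is optimal. The network has depth $O((\log\log(n+m))^2)$, and the target enters through a single activation function. No constant depth allows linear size. It follows that one architecture with a fixed elementary activation and $O(n+m)$ weights approximates all continuous maps uniformly. It also follows that a bottleneck of width $\epsilon(n+m)$ is universal once each output has a bounded number of skip connections. The proof combines a sparse dimension-halving step with a linear-size code that corrects errors in the $\ell_1$ sense.

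## 1 Introduction

### 1.1 Background

Kolmogorov [12], following work with Arnold [1], proved that every continuous $f:[0,1]^n\to\mathbb R$ has the form
$$f(x)=\sum_{q=1}^{2n+1}g_q\Big(\sum_{i=1}^n\varphi_{q,i}(x_i)\Big),\tag{1}$$
with continuous univariate functions, of which only the $g_q$ depend on $f$. Lorentz [14] and Sprecher [21] reduced the number of distinct functions in (1), though not the number of evaluations. Sternfeld [22] showed that $2n+1$ summands are necessary for $n\ge2$.

Formula (1) underlies two lines of work in machine learning. Kolmogorov–Arnold networks (KANs) [13] stack layers of this type. Super-expressive networks reach arbitrary accuracy with a fixed architecture by approximating each function in (1) with a small subnetwork [16, 19, 24]. The constructions of Yarotsky [24] and of Shen, Yang and Zhang [19] have size $O(n^2)$. Maiti, Michelle and Yang [17] asked whether this can be reduced. They obtained $O(n)$ distinct parameters, but their subnetworks are still evaluated $\Theta(n^2)$ times. Discontinuous activations permit $O(n)$ neurons [4, 24], because they can pack a whole grid index into one number.

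For $m$ outputs, the best published bound we know comes from sharing the inner functions in (1), and is $(2n+1)(n+m)$. Making the inner part cheaper does not remove the product $nm$. Any fixed set of features must separate points, so there are at least $n$ features, and the usual readout connects each of them to each output.

For smooth networks the product is unavoidable. The Jacobian at a point is a polynomial function of the derivatives of the edge functions, so fewer than $nm$ edges cannot produce all linear maps. This leads to our first question.

*Must the size of a universal continuous network grow like the product of its input and output dimensions?*

A related question concerns encoder–decoder models. A continuous bottleneck of width less than $n$ loses information, and skip connections are the usual remedy. For linear maps, a narrow bottleneck with sparse skip connections computes a low-rank matrix plus a sparse one. Valiant [23] showed that almost no matrix has this form.

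*Can a narrow continuous bottleneck be universal if each output also sees a bounded number of inputs?*

### 1.2 Main Results

Write $I=[0,1]$ and $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the maximum norm on vectors. For $S\subset[n]$, let $x_S=(x_i)_{i\in S}$.

A *KAN* is a finite directed acyclic graph with $n$ input nodes and $m$ other nodes designated as outputs. Each edge $e$ carries a continuous function $\varphi_e:\mathbb R\to\mathbb R$. A non-input node $v$ has the value
$$z_v=\sum_{e=(u,v)}\varphi_e(z_u).$$
The *size* is the number of edges, and the *depth* is the length of a longest path. Edges may skip layers.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n,m\ge1$ and $s=n+m$, there are $N\le Cs$, a continuous map $\Phi:I^n\to\mathbb R^N$ and a matrix $B\in\mathbb R^{m\times N}$ such that:*

1. *For every continuous $f:I^n\to\mathbb R^m$ there is a continuous $g:\mathbb R\to\mathbb R$ with*
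$$f(x)=B\,\big(g(\Phi_1(x)),\dots,g(\Phi_N(x))\big)^{\top},\qquad x\in I^n.$$
2. *The maps $\Phi$ and $y\mapsto By$ are computed by KANs of size at most $Cs$ and depth at most $C(\log\log16s)^2$. The edge functions of the second KAN are linear.*

The next theorem answers the second question.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $k$ such that, for all $n,m$, there are sets $S_1,\dots,S_m\subset[n]$ of size at most $k$ with the following property. Every continuous $f:I^n\to\mathbb R^m$ can be written as*
$$f_i(x)=\psi_i\big(x_{S_i},z(x)\big),\qquad i\in[m],$$
*where the $\psi_i$ and $z$ are continuous and $z$ has at most $\epsilon(n+m)$ coordinates.*

Let $\sigma$ be the elementary universal activation function of [19]. It equals $|t-2\lfloor(t+1)/2\rfloor|$ for $t\ge0$ and $t/(1+|t|)$ for $t<0$.

**Theorem 3.** *For all $n,m$ there is a feedforward architecture with activation $\sigma$, skip connections, and $O(n+m)$ neurons and weights whose realizations are dense in $C(I^n,\mathbb R^m)$ in the uniform norm.*

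The size in Theorem 1 is optimal, and its depth cannot be made constant.

**Theorem 4.** *Suppose that a fixed graph, with suitable edge functions, approximates every continuous $f:I^n\to\mathbb R^m$ with uniform error less than $1/2$. Then it has at least $\max\{n,m\}$ edges. If $m=n$ and its depth is bounded independently of $n$, it has $\omega(n)$ edges.*

### 1.3 Our Contributions

- We determine the size of a universal KAN with any numbers of inputs and outputs, up to a constant factor. For $m=n$ the bound falls from $O(n^2)$ to $\Theta(n)$. In particular, every continuous sequence-to-sequence map on $n$ tokens in $I^d$ has an exact representation of size $O(dn)$.

- We construct a linear readout of linear size that tolerates a constant fraction of corrupted features (Proposition 2). This removes the product $nm$. The property required is the one behind $\ell_1$ decoding [3] and Kashin representations [15]. Our sparse checks follow the expander-code subspaces of Guruswami, Lee, Razborov and Wigderson [7, 8]. Those subspaces are specified by sparse equations, whereas we need a small circuit that generates the code. We obtain one from a martingale construction.

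- We show that half as many continuous features as inputs, together with a bounded number of raw coordinates, determine the input for most choices of those coordinates (Lemma 5). The argument repeatedly shortens lists of candidates on an expander, in the spirit of [6]. The repetitions take place at successively finer scales of the same gates, so they cost no edges.

The recursive shape of our networks is that of superconcentrators [18, 23] and Spielman's codes [20]. Staggered quantization and iterated error correction are due to Kolmogorov [12], and the category argument to Hedberg and Kahane [9].

### 1.4 Organization of This Paper

Section 2 derives the four theorems from two propositions. Section 3 constructs the inner network, using a lemma proved in Section 4. Section 5 constructs the readout, and Section 6 concludes.

## 2 Proofs of Main Results

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ are *normalized* norms: $\|w\|_p^p$ is the average of the numbers $|w_i|^p$. Distances and diameters in cubes refer to the maximum norm.

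### 2.1 Proof of Theorem 1

Both $\Phi$ and $B$ will have the following structure.

**Definition 1.** A map $F_0$ is an *$(s,K)$-pyramid* if, for some $J\ge0$,
$$F_j(x)=V_j\big(x,F_{j+1}(h_j(x))\big)\quad(0\le j<J),\qquad F_J=V_J.$$
Here $h_j$ and $V_j$ each have between $1$ and $Ks2^{-j}$ coordinates, and each coordinate depends on at most $(j+2)^K$ arguments. Either all these maps are continuous maps between unit cubes, or all are linear.

**Lemma 1.** *Let $F_0$ be an $(s,K)$-pyramid with $K\ge1$.*

1. *For $j<j'\le J$ we have $F_j(x)=V_{j,j'}(x,F_{j'}(h_{j,j'}(x)))$, where each coordinate of $V_{j,j'}$ and $h_{j,j'}$ depends on at most $(j'+2)^{2K(j'-j)}$ arguments.*
2. *$F_0$ is computed by a KAN of size $O_K(s)$ and depth $O_K((\log\log16s)^2)$. Its edge functions are linear if the pyramid is linear.*

*Proof.* Substitute the recursion into itself. Each coordinate becomes a formula of depth at most $2(j'-j)$ and fan-in at most $(j'+2)^K$. This proves the first claim.

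By (1), a continuous function on $I^k$ costs at most $6k^2$ edges and depth $2$. A linear function costs at most $k$ linear edges. Starting at $j=0$, apply the first claim repeatedly with
$$j'=\min\Big\{J,\ j+\max\Big\{1,\Big\lfloor\frac{j}{8K\log_2(2j+4)}\Big\rfloor\Big\}\Big\}.$$
Each resulting coordinate has at most $k_j=\max\{(j+3)^{2K},2^{j/4}\}$ arguments. The total size, including $V_J$, is at most $\sum_j12Ks2^{-j}k_j^2=O_K(s)$. Doubling $j$ takes $O_K(\log(j+2))$ steps, and $J\le\log_2(Ks)$. This gives the depth bound. ∎

**Definition 2.** A map $\Phi:I^n\to I^N$ is *$(\beta,\epsilon)$-separating* if there are $\delta>0$ and sets $G_1,\dots,G_N\subset I^n$ such that:

- every $x\in I^n$ lies outside at most $\beta N$ of these sets;
- if $x,x'\in G_q$ and $|\Phi_q(x)-\Phi_q(x')|\le\delta$, then $|x-x'|\le\epsilon$.

The following propositions are proved in Sections 3 and 5.

**Proposition 1.** *Let $\beta\le1/4$ be a power of $1/2$. There is $K$ such that, for every power of two $n$, some $(n,K)$-pyramid $\Phi:I^n\to I^{4n/\beta}$ is $(\beta,\epsilon)$-separating for all $\epsilon>0$.*

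**Proposition 2.** *There are absolute constants $K,\kappa_0\ge1$ such that, for every power of two $m$, there is an injective $A\in\mathbb R^{2m\times m}$ with the following properties. The map $A^\top$ is a linear $(m,K)$-pyramid. Every $y$ in the range of $A$ has a decomposition*
$$y=b+e,\qquad\|b\|_2\le\kappa_0\|y\|_1,\qquad\|e\|_1\le\tfrac18\|y\|_1.\tag{2}$$

*Proof of Theorem 1.* By adding unused inputs and outputs, we may assume that $n=m$ is a power of two. Fix a power $\beta$ of $1/2$ with $\beta\le1/(64\kappa_0^2)$. Let $N=4n/\beta$, and take $\Phi$ from Proposition 1.

**Step 1: Define the readout.** Repeat each row of $A$ exactly $2/\beta$ times to obtain $\tilde A\in\mathbb R^{N\times m}$, and put $B=\tilde A^\top/N$. Then $B$ is surjective and is a linear $(m,K)$-pyramid for an absolute constant $K$. Lemma 1 gives the second assertion of the theorem.

Repetition preserves (2). If $S\subset[N]$ has at most $\beta N$ elements, the Cauchy–Schwarz inequality therefore gives
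$$\frac1N\sum_{q\in S}|(\tilde Aw)_q|\le\Big(\kappa_0\sqrt\beta+\frac18\Big)\|\tilde Aw\|_1\le\frac14\|\tilde Aw\|_1.$$
Let $\|\cdot\|_*$ be the norm on $\mathbb R^m$ with unit ball $B[-1,1]^N$. Its dual norm is $w\mapsto\|\tilde Aw\|_1$. Hence
$$\|Bc\|_*\le|c|\ \text{ for all }c,\qquad\|Bc\|_*\le\tfrac14|c|\ \text{ if $c$ has at most $\beta N$ nonzero entries.}\tag{3}$$

**Step 2: Reduce the error by a constant factor.** Let $\mu=\max_x\|f(x)\|_*>0$. Each value $f(x)$ has a preimage under $B$ in $[-\mu,\mu]^N$. Averaging such preimages with a fine partition of unity gives a continuous $c:I^n\to[-\mu,\mu]^N$ with $\|Bc(x)-f(x)\|_*\le\mu/8$.

Choose $\epsilon$ so that $|x-x'|\le\epsilon$ implies $|c(x)-c(x')|\le\mu/8$. Take $\delta$ and $G_q$ from Definition 2.

Let $g_q:I\to[-\mu,\mu]$ be piecewise linear, with knots at most $\delta/2$ apart and the following values. At a knot $t$, choose a point $x_t\in G_q$ with $|\Phi_q(x_t)-t|\le\delta/2$ and set $g_q(t)=c_q(x_t)$. If there is no such point, set $g_q(t)=0$.

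For $x\in G_q$, both knots surrounding $\Phi_q(x)$ have a point $x_t$, and $|x_t-x|\le\epsilon$. Thus $|g_q(\Phi_q(x))-c_q(x)|\le\mu/8$ when $x\in G_q$. For the at most $\beta N$ remaining indices, this difference is at most $2\mu$. By (3),
$$\big\|f(x)-B\,(g_q(\Phi_q(x)))_q\big\|_*\le\frac\mu8+\frac\mu8+\frac\mu2=\frac{3\mu}4.$$

**Step 3: Iterate.** Apply Step 2 to the successive residuals. The corrections have geometrically decreasing norms, so their sums converge uniformly to continuous functions $g_q$ with $f=B\,(g_q\circ\Phi_q)_q$. Finally, replace $\Phi_q$ by $\Phi_q+2q$. The ranges now lie in disjoint intervals, so one continuous function $g$ serves for all $q$. ∎

### 2.2 Proof of Theorem 2

Apart from the final shifts, $\Phi$ and $B$ are $(s,K)$-pyramids for an absolute constant $K$. Choose $j$ with $2K2^{-j}\le\epsilon$, and put $k_0=(j+2)^{2Kj}$.

By Lemma 1(1), each coordinate of either pyramid is a continuous function of at most $k_0$ of its arguments and of the output of its level $j$. That output has at most $Ks2^{-j}$ coordinates. If $J<j$, full substitution gives the same conclusion with no level-$j$ output.

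Let $z(x)$ consist of the two level-$j$ outputs that arise when $f(x)$ is computed as in Theorem 1. It has at most $\epsilon s$ coordinates. Each $f_i(x)$ is a continuous function of $z(x)$ and at most $k_0^2$ coordinates of $x$. The choice of these coordinates does not depend on $f$. ∎

### 2.3 Proof of Theorem 3

By [19, Theorem 6], $\sigma$-networks of width $36$ and depth $5$ approximate every continuous function on a compact interval to any accuracy. Replace each edge of the KAN in Theorem 1 by such a network. Use an interval whose interior contains all values of the edge's tail. By uniform continuity and induction along the graph, all node values converge uniformly as the edge errors tend to zero.

Since $\sigma$ is the identity on $[0,1]$, each internal sum can be stored in one neuron after an affine rescaling. Every edge and node therefore costs $O(1)$ neurons and weights. ∎

### 2.4 Proof of Theorem 4

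To approximate the map whose coordinates all equal $x_1+\dots+x_n$, each input needs an outgoing edge and each output an incoming edge. This proves the first claim.

Let $m=n$, and choose any $k$ inputs and $k$ outputs. Suppose they are not joined by $k$ vertex-disjoint paths. By Menger's theorem, fewer than $k$ vertices separate them. Fix the other inputs. The chosen outputs are then determined by the values at these vertices.

By the Borsuk–Ulam theorem, these values agree at two antipodal points of $\partial I^k$. Those points differ by $1$ in some coordinate. So the map that copies the chosen inputs to the chosen outputs incurs error at least $1/2$, a contradiction.

The paths therefore always exist, which means that the graph is a superconcentrator. Superconcentrators of any fixed depth have $\omega(n)$ edges [5]. ∎

## 3 Proof of Proposition 1: Construction of the Inner Network

Section 3.1 states the required lemmas and proves the proposition. Section 3.2 proves two elementary perturbation lemmas.

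### 3.1 Proof of Proposition 1

The first lemma is standard and follows by taking powers of constant-degree expanders.

**Lemma 2** (see [10]). *For every $\lambda\in(0,1)$ there is a power of two $\Delta\le(2/\lambda)^{O(1)}$ with the following property. For every $\nu$ there is a $\Delta$-regular bipartite multigraph with $\nu$ vertices on each side whose biadjacency matrix $\Delta P$ satisfies $\|Pu\|_2\le\lambda\|u\|_2$ for all $u$ of mean zero.*

If $T$ has density $\tau$, Chebyshev's inequality shows that
$$\text{the fraction of rows $a$ with }|(P\mathbf 1_T)_a-\tau|\ge t\text{ is at most }\lambda^2\tau/t^2.\tag{4}$$
The same holds for $P^\top$.

A *gate* is a continuous function $I^k\to I$. Closeness of gates refers to the uniform norm.

**Lemma 3.** *For every gate $U$ and $\zeta>0$ there is $r>0$ with the following property. Given finitely many disjoint compact subsets of $I^k$ of diameter at most $r$, some Lipschitz gate within $\zeta$ of $U$ takes distinct constant values on them.*

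**Lemma 4.** *For $q\in[N]$, let $u_q:I^n\to I^{k_q}$ be Lipschitz and let $V_q$ be a gate on $I^{k_q}$. Let $\delta>0$. There are Lipschitz gates $\tilde V_q$ arbitrarily close to the $V_q$, a number $\delta''>0$ and sets $G''_q\subset I^n$ such that:*

- *every $x$ lies outside at most $n$ of these sets;*
- *if $x,x'\in G''_q$ and $|\tilde V_q(u_q(x))-\tilde V_q(u_q(x'))|\le\delta''$, then $|u_q(x)-u_q(x')|\le\delta$.*

We now describe the architecture. Fix
$$\eta=\beta/10^4,\qquad\lambda^2=2^{-12}\eta,\qquad N=4n/\beta.$$
For $n\le2$, each $\Phi_q$ is a gate applied to $x$. Let $n\ge4$ and $p=n/4$.

**Blocks.** Take the matrix of Lemma 2 with $\nu=n$ and average its rows in groups of four. The resulting $p\times n$ matrix $P$ preserves means and satisfies the same norm bound, so (4) still holds. Let $S_a$ be the support of row $a$, and write $P_a(T)=(P\mathbf 1_T)_a$. We call the indices $a\in[p]$ *blocks*. Taking $t=1/128$ in (4) gives two properties.

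- **(P1)** If $|T|\ge n/32$, at most $\eta n$ blocks have $P_a(T)<1/64$.
- **(P2)** If $|T|\le n/128$, at most $\eta|T|$ blocks have $P_a(T)\ge1/64$.

**A sparse linear map.** Let $0<|T|=\tau n\le n/32$. The vector $P\mathbf 1_T$ has mean $\tau$ and second moment at most $\tau^2+\lambda^2\tau$. By Cauchy–Schwarz, its support has at least $p\tau/(\tau+\lambda^2)\ge|T|$ elements.

By Hall's theorem, a generic $H\in\mathbb R^{p\times n}$ with row $a$ supported on $S_a$ therefore has every set of at most $n/32$ columns linearly independent. Fix such an $H$ with small nonnegative entries, so that $H(I^n)\subset I^p$. There are finitely many such column sets, so some $\Lambda\ge1$ satisfies the following for all $v$ and all $r>0$.

- **(P3)** If $|Hv|\le r$ and at most $n/32$ coordinates have $|v_i|>r$, then $|v|\le\Lambda r$.

**The recursion.** Given gates $U_a$, put
$$h(x)=\big(Hx,\ (U_a(x_{S_a}))_{a\in[p]}\big)\in I^{n/2}.$$
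Let $\Phi':I^{n/2}\to I^{N/2}$ be the architecture for dimension $n/2$. Assign to each $q\in[N]$ a block $a(q)$, using all blocks equally often. Also assign to $q$ a row $P'_q$ of the matrix of Lemma 2 with $\nu=N/2$, using each row twice. Let $S'_q$ be the support of this row. Given gates $V_q$, define
$$\Phi_q(x)=V_q(u_q(x)),\qquad u_q(x)=\big(x_{S_{a(q)}},\ \Phi'(h(x))_{S'_q}\big).$$
Every fan-in is at most $5\Delta$. Hence $\Phi$ is an $(n,K)$-pyramid for every choice of gates, with $K$ depending only on $\beta$.

The main step is the following lemma, proved in Section 4.

**Lemma 5.** *Let gates $U_a$ and $\epsilon>0$ be given. After replacing the $U_a$ by arbitrarily close Lipschitz gates, there are $\delta>0$ and sets $\Gamma_1,\dots,\Gamma_p\subset I^n$ such that:*

- *every $x$ lies outside at most $514\eta n$ of these sets;*
- *if $x,x'\in\Gamma_a$, $|x_{S_a}-x'_{S_a}|\le\delta$ and $|h(x)-h(x')|\le\delta$, then $|x-x'|\le\epsilon$.*

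*Proof of Proposition 1.* **Step 1: Density.** We show by induction on $n$ that, for every $\epsilon>0$, any choice of gates can be approximated by Lipschitz gates that make $\Phi$ $(\beta,\epsilon)$-separating. For $n\le2$, apply Lemma 4 with $u_q(x)=x$.

For $n\ge4$, perturb the gates in three stages.

1. Apply Lemma 5 to the $U_a$, obtaining $\delta$ and the sets $\Gamma_a$.
2. Use the induction hypothesis to make $\Phi'$ $(\beta,\delta)$-separating, with threshold $\delta'$ and sets $G'_t$.
3. The maps $u_q$ are now Lipschitz. Apply Lemma 4 to the $V_q$ with precision $\min\{\delta,\delta'\}$, obtaining $\delta''$ and the sets $G''_q$.

Let $T(x)=\{t:h(x)\notin G'_t\}$, which has density at most $\beta$. Define
$$G_q=\{x\in\Gamma_{a(q)}\cap G''_q:\ P'_q(T(x))<1/2\}.$$
For fixed $x$, the three conditions fail for fractions of the indices $q$ that are at most $2056\eta$, $n/N$ and $16\lambda^2\beta$, respectively. The last bound is (4) with $t=1/4$. Each fraction is at most $\beta/4$.

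Suppose that $x,x'\in G_q$ and $|\Phi_q(x)-\Phi_q(x')|\le\delta''$. Then $|u_q(x)-u_q(x')|\le\min\{\delta,\delta'\}$. Some $t\in S'_q$ lies outside $T(x)\cup T(x')$, so $|h(x)-h(x')|\le\delta$. Lemma 5 now gives $|x-x'|\le\epsilon$.

**Step 2: All scales at once.** The choices of gates form a complete metric space, and $\Phi$ depends continuously on them in the uniform norm. If Definition 2 holds with threshold $\delta$, it holds with threshold $\delta/2$ after $\Phi$ is changed by at most $\delta/4$.

Thus the $(\beta,\epsilon)$-separating choices form an open dense set. By Baire's theorem, one choice works for all $\epsilon\in\{1,1/2,1/3,\dots\}$, and hence for all $\epsilon>0$. ∎

### 3.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Take a Lipschitz gate $U_0$ within $\zeta/2$ of $U$. Choose $r$ so that $U_0$ oscillates by at most $\zeta/4$ on sets of diameter $3r$.

For each of the given sets $E$, choose $c_E\in I$ within $\zeta/4$ of a value of $U_0$ on $E$, with all $c_E$ distinct. Choose Lipschitz cutoffs $\chi_E$ with values in $I$ that equal $1$ on $E$ and have disjoint supports within distance $r$ of $E$. Then $U_0+\sum_E\chi_E\,(c_E-U_0)$ is the required gate. ∎

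*Proof of Lemma 4.* Choose $r\le\delta$ small enough for Lemma 3 to apply to every $V_q$. Index all coordinates of all the maps $u_q$ by $e$, and give each one a grid $c_e+r\mathbb Z$.

Fix $n+1$ indices $e$ and integers $k_e$. The offset vectors for which some $x$ satisfies $u_e(x)=c_e+rk_e$ at all these indices form a Lipschitz image of $I^n$ in $\mathbb R^{n+1}$. This is a null set. Choose the offsets outside all of these countably many null sets. By compactness, there is $\rho>0$ such that at each $x$ at most $n$ coordinates are at distance less than $\rho$ from their grids.

The points of $I^{k_q}$ whose coordinates are all at distance at least $\rho$ from their grids form finitely many disjoint compact boxes of diameter at most $r$. Let $G''_q$ be the preimage of their union under $u_q$. Apply Lemma 3 to these boxes, and take $\delta''$ smaller than every gap between the constant values of a gate. ∎

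## 4 Proof of Lemma 5: Halving the Dimension

Each gate $U_a$ will be constant on small pieces separated by thin walls. If $x$ avoids the walls of most gates, $h(x)$ locates it. Otherwise many coordinates of $x$ lie on walls. We give all walls different positions, so such a coordinate approximately locates an entire block. Blocks that read the coordinate can pass this information on through walls at a finer scale. A coordinate may also hit a wall position by accident, so we work with lists of candidates and shorten them at each scale.

We use the following observation twice.

**Lemma 6.** *Let $x\in I^n$, and let $E\subset\mathbb R^n$ have diameter at most $r'$. Suppose some $x'\in E$ satisfies $|H(x'-x)|\le r'$ and $|x'-x|>2\Lambda r'$. Then at most $\eta n$ blocks $a$ admit a point $x''\in E$ with $|x''_{S_a}-x_{S_a}|\le r'$.*

*Proof.* By (P3), the set $T=\{i:|x'_i-x_i|>2r'\}$ has more than $n/32$ elements. Every point of $E$ differs from $x$ by more than $r'$ in each coordinate in $T$. The blocks in question therefore have $P_a(T)=0$. Apply (P1). ∎

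*Proof of Lemma 5.* Put
$$\ell_*=\lceil4\Lambda+2\rceil^n,\qquad C_1=(8\Lambda n\ell_*)^{2\ell_*}.$$
Fix $r>0$ with $C_1r\le\epsilon$, small enough for Lemma 3 to apply to each $U_a$ with the desired accuracy.

**Step 1: Construct the walls.** In round $t=1,2,\dots$, cover each $I^{S_b}$ by finitely many open axis-parallel cubes of side $d_t\le r2^{-t-1}$. A face of a cube has an equation $y_i=c$, and we call $c$ its *position*. Translate the cubes slightly so that all positions in this round are distinct, over all blocks, cubes and directions. Choose $0<\rho_t\le d_t$ so that any two positions are more than $4\rho_t$ apart.

Let $Z_b^t$ be the set of points of $I^{S_b}$ at distance at least $\rho_t$ from the boundary of every cube of block $b$ in round $t$. Grouping its points by the cubes that contain them splits $Z_b^t$ into finitely many disjoint compact pieces of diameter at most $d_t$.

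We maintain such a splitting of $Z_b^{\le t}=Z_b^1\cup\dots\cup Z_b^t$ as well. Choose $d_{t+1}$ smaller than all distances between the existing pieces of each block. Each new piece then meets at most one existing piece, and we attach it to that piece if there is one. The resulting pieces are disjoint and compact, and their diameters never exceed $2\sum_td_t\le r$.

Let $X_t$ be the set of $x\in I^n$ for which at least $n/16$ blocks $b$ satisfy $x_{S_b}\notin Z_b^{\le t}$. Then $I^n=X_0\supset X_1\supset\cdots$.

**Step 2: State the invariant.** Write $v_a(x)=(x_{S_a},Hx)$. For an integer $\ell\ge1$ and a family $\mathcal C$ of sets, we say that round $t$ *has $(\ell,\mathcal C)$-lists* if there are $\delta_t>0$ and sets $\Gamma_a^t\subset X_t$ such that:

- **(L1)** every $x\in X_t$ lies outside at most $513\eta n$ of the sets $\Gamma_a^t$;
- **(L2)** every subset of $\Gamma_a^t$ whose image under $v_a$ has diameter at most $\delta_t$ can be covered by at most $\ell$ members of $\mathcal C$.

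Suppose this holds in round $t$. From any collection of at most $n\ell$ nonempty members of $\mathcal C$, form disjoint *labels* by repeatedly merging sets that intersect. Let $r'\ge r$ bound the diameter of every label that can arise in this way. Choose $d_{t+1}\le\delta_t/3$, and put $\delta_{t+1}=\rho=\rho_{t+1}$.

In Steps 3 and 4 we construct sets $\Gamma_a^{t+1}$ that satisfy (L1), and for which every subset as in (L2) is covered by
$$\text{at most }\lfloor\ell/4\rfloor\text{ labels and one ball of radius }2\Lambda r'.\tag{5}$$

**Step 3: Read lists from single coordinates.** Let $x\in X_{t+1}$. Call $i\in[n]$ a *witness at $x$* if there are a block $b$ with $i\in S_b$ and a cube $Q$ of $b$ in round $t+1$ such that:

- $x\in\Gamma_b^t$;
- $x_{S_b}$ is within $\rho$ of $Q$;
- $x_i$ is within $\rho$ of the position of a face of $Q$ normal to direction $i$.

Every block $b$ with $x\in\Gamma_b^t$ and $x_{S_b}\notin Z_b^{t+1}$ supplies a witness. Different blocks supply different witnesses, because positions are more than $4\rho$ apart. The set $W(x)$ of witnesses therefore has at least $n/16-513\eta n\ge n/32$ elements.

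Say that $a$ is *informed at $x$* if $P_a(W(x))\ge1/64$. By (P1), at most $\eta n$ blocks are not informed at $x$.

Fix $x\in X_{t+1}$. For each $i$, at most one position of round $t+1$ lies within $2\rho$ of $x_i$. If there is one, and it belongs to the cube $Q$ of block $b$, put
$$Y_i=\{x'\in\Gamma_b^t:\ \operatorname{dist}(x'_{S_b},Q)\le\rho,\ |Hx'-Hx|\le\rho\}.$$
Otherwise put $Y_i=\emptyset$. In the first case, $v_b(Y_i)$ has diameter at most $d_{t+1}+2\rho\le\delta_t$. By (L2), we can cover $Y_i$ by a list of at most $\ell$ nonempty members of $\mathcal C$.

Form labels from the members of all $n$ lists. For a label $E$, let $T_E$ be the set of indices $i$ whose list contributed to $E$. Then
$$\sum_E|T_E|\le n\ell.\tag{6}$$

Call $x'\in X_{t+1}$ a *rival of $x$ at $a$* if $a$ is informed at $x'$ and $|v_a(x')-v_a(x)|\le\rho$. For such a rival and $i\in W(x')\cap S_a$, the position that makes $i$ a witness at $x'$ is within $2\rho$ of $x_i$. Hence $x'\in Y_i$. Since labels are disjoint, $x'$ lies in a single label $E$, and $T_E\supset W(x')\cap S_a$. In particular,
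$$P_a(T_E)\ge1/64.\tag{7}$$

**Step 4: Shorten the lists.** Say that a label $E$ *misleads* $a$ if it contains a rival $x'$ of $x$ at $a$ with $|x'-x|>2\Lambda r'$.

If $|T_E|\le n/128$, then (7) and (P2) show that $E$ misleads at most $\eta|T_E|$ blocks. If $|T_E|>n/128$, then Lemma 6 and $\rho\le r'$ show that it misleads at most $\eta n\le128\eta|T_E|$ blocks. By (6), there are at most $128\eta n\ell$ misleading pairs $(E,a)$. Thus at most $512\eta n$ blocks are misled by more than $\ell/4$ labels.

Put $x$ in $\Gamma_a^{t+1}$ if $a$ is informed at $x$ and is misled by at most $\ell/4$ of the labels formed for $x$. Then (L1) holds in round $t+1$.

Now consider a nonempty subset of $\Gamma_a^{t+1}$ whose image under $v_a$ has diameter at most $\rho$, and pick a point $x$ in it. All its points are rivals of $x$ at $a$. Each lies either within $2\Lambda r'$ of $x$ or in a label that misleads $a$. This proves (5).

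**Step 5: Reach lists of length one.** We use two phases.

In the first phase, $\mathcal C$ is a fixed partition of $\mathbb R^n$ into half-open grid cubes of side $r$. Round $0$ has lists with $\Gamma_a^0=I^n$, $\delta_0=1$, and $\ell$ equal to the number of cells that meet $I^n$. Labels are single cells, so we take $r'=r$. The ball in (5) meets at most $\ell_*$ cells. Each round therefore replaces $\ell$ by $\lfloor\ell/4\rfloor+\ell_*$ and leaves $\mathcal C$ unchanged. After finitely many rounds, $\ell\le2\ell_*$.

In the second phase, $\mathcal C$ consists of all sets of diameter at most $\bar r$, where initially $\bar r=r$. We may take $r'=2n\ell_*\bar r$. By (5), a round replaces
$$(\ell,\bar r)\quad\text{by}\quad\big(\lfloor\ell/4\rfloor+1,\ 8\Lambda n\ell_*\bar r\big).$$
The list length strictly decreases while $\ell\ge2$, so at most $2\ell_*$ further rounds are needed. We arrive at a round $R$ with $\ell=1$ and $\bar r\le C_1r\le\epsilon$.

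**Step 6: Define the gates and the sets $\Gamma_a$.** By Lemma 3, perturb each $U_a$ to take distinct constant values on the pieces of $Z_a^{\le R}$. Choose $0<\delta\le\min\{\delta_R,r\}$ such that $2\delta$ is smaller than every gap between the constant values of a gate.

We claim that
$$x,x'\notin X_R,\quad|h(x)-h(x')|\le2\delta\quad\Longrightarrow\quad|x-x'|\le2\Lambda r.\tag{8}$$
Indeed, for more than $n/4-2\cdot n/16=n/8$ blocks $a$, both $x_{S_a}$ and $x'_{S_a}$ lie in $Z_a^{\le R}$. They then lie in the same piece. These blocks avoid $T=\{i:|x_i-x'_i|>2r\}$, so $|T|<n/32$ by (P1). Now (P3) gives (8).

For $x\in X_R$, let $E(x)=\{x'\notin X_R:|h(x')-h(x)|\le\delta\}$. By (8), its diameter is at most $2\Lambda r$. Delete $x$ from $\Gamma_a^R$ whenever some $x'\in E(x)$ satisfies
$$|x'_{S_a}-x_{S_a}|\le\delta\quad\text{and}\quad|x'-x|>4\Lambda^2r.$$
By Lemma 6 with $r'=2\Lambda r$, each $x$ is deleted for at most $\eta n$ blocks.

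Let $\Gamma_a$ be the remaining part of $\Gamma_a^R$, together with all of $I^n\setminus X_R$. Every point lies outside at most $514\eta n$ of these sets.

Finally, let $x,x'\in\Gamma_a$ satisfy the hypotheses of the lemma. If both lie in $X_R$, Step 5 gives $|x-x'|\le\epsilon$. If neither does, (8) applies. If exactly one does, the deletion rule gives $|x-x'|\le4\Lambda^2r$. Since $4\Lambda^2\le C_1$, we have $|x-x'|\le\epsilon$ in every case. ∎

## 5 Proof of Proposition 2: Construction of the Readout

### 5.1 Proof of Proposition 2

The next lemma says that a vector is nearly flat unless a sparse check of half the length is large. Its proof is in Section 5.2.

**Lemma 7.** *There is an absolute constant $\kappa_1\ge1$ with the following property. For every $\theta\in(0,1)$ and every power of two $m\ge2$, there is $M\in\mathbb R^{(m/2)\times m}$ with at most $(2/\theta)^{O(1)}$ nonzero entries in each row and column such that every $w\in\mathbb R^m$ has a decomposition*
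$$w=b+e,\qquad\|b\|_2\le\kappa_1\|w\|_1,\qquad\|e\|_1\le\theta\,(\|w\|_1+\|Mw\|_1).$$

We also use Burkholder's weak-type inequality.

**Lemma 8** ([2]). *If $y=d_1+\dots+d_k$ is a sum of martingale differences, then for every $t>0$,*
$$t\,\Pr\Big[\big(\textstyle\sum_id_i^2\big)^{1/2}>t\Big]\le3\,\mathbb E|y|.$$

*Proof of Proposition 2.* **Step 1: Define the code.** Let $m=2^J$ and $\theta=1/(1536\kappa_1^2)$. For $0\le j<J$, take $M_j$ from Lemma 7 with dimension $m2^{-j}$ and parameter $\theta/(j+2)^2$. Define $A=A_0$ by
$$A_Jw=(w,-w),\qquad A_jw=\big(A_{j+1}M_jw+w,\ A_{j+1}M_jw-w\big).$$
This map is injective. Its transpose satisfies
$$A_j^\top(y',y'')=y'-y''+M_j^\top A_{j+1}^\top(y'+y'').$$
The columns of $M_j$ have $(j+2)^{O(1)}$ nonzero entries. Hence $A^\top$ is a linear $(m,K)$-pyramid for an absolute constant $K$.

**Step 2: Decompose a codeword.** Fix $w_0\ne0$, and put $w_{j+1}=M_jw_j$. Regard $w_j$ as a function of the first $J-j$ coordinates of a uniform random vector $\omega\in\{\pm1\}^{J+1}$. The recursion says that $y=Aw_0$ is the function
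$$y(\omega)=\sum_{j=0}^J\omega_{J-j+1}\,w_j(\omega_1,\dots,\omega_{J-j}).\tag{9}$$
In decreasing order of $j$, the summands are martingale differences.

Put $\mu^2=\sum_j\|w_j\|_1^2$. Decompose $w_j=b_j+e_j$ by Lemma 7, taking $b_J=w_J$ and $e_J=0$. Since $\sum_{j\ge0}(j+2)^{-2}<1$,
$$\sum_j\|b_j\|_2^2\le\kappa_1^2\mu^2,\qquad\sum_j\|e_j\|_1\le2\theta\mu.\tag{10}$$
Substituting into (9) gives $y=b+e$. The terms of $b$ are orthogonal, so
$$\|b\|_2\le\kappa_1\mu,\qquad\|e\|_1\le2\theta\mu.\tag{11}$$

**Step 3: Rule out cancellation between levels.** Let $\mathcal S=(\sum_jw_j^2)^{1/2}$ and $\pi=\Pr[\mathcal S>\mu/2]$. Convexity of the Euclidean norm gives $\mathbb E\mathcal S\ge\mu$. Moreover,
$$\mathcal S\le\Big(\sum_jb_j^2\Big)^{1/2}+\sum_j|e_j|.$$
Split the expectation of $\mathcal S$ at the threshold $\mu/2$. By Cauchy–Schwarz and (10),
$$\mu\le\frac\mu2+\kappa_1\mu\sqrt\pi+2\theta\mu.$$
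As $\theta\le1/8$, this yields $\pi\ge1/(16\kappa_1^2)$. Lemma 8 then gives
$$\|y\|_1\ge\frac{\mu\pi}6\ge\frac\mu{96\kappa_1^2}.$$
Together with (11), this proves (2) with $\kappa_0=96\kappa_1^3$. ∎

### 5.2 Proof of Lemma 7

By Kashin's theorem [11], there is an absolute constant $\kappa\ge1$ such that every $\mathbb R^\Delta$ has a subspace $\mathcal Y_\Delta$ of codimension at most $\Delta/4$ on which $\|z\|_2\le\kappa\|z\|_1$. For $z\in\mathcal Y_\Delta$ and a set $T$ of density $\tau$, Cauchy–Schwarz gives
$$\|z\mathbf 1_T\|_1\le\kappa\sqrt\tau\,\|z\|_1.\tag{12}$$
Put $\alpha=1/(4\kappa^2)$. If $\tau\le\alpha$, the complement of $T$ carries at least half of $\|z\|_1$. Therefore
$$\|z\|_2\le2\kappa\,\|z\mathbf 1_{T^c}\|_2.\tag{13}$$

**Step 1: Define the checks.** Choose $\lambda$ to be a sufficiently small absolute multiple of $\theta^2$, so that $\lambda'=\lambda+2\lambda^2/\alpha$ satisfies $2\kappa\sqrt{\lambda'}\le\theta/2$. Take $\Delta$ from Lemma 2.

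If $m\le\Delta$, let $\ker M=\mathcal Y_m$. Otherwise identify the coordinates with the edges of the graph of Lemma 2 for $\nu=m/\Delta$. Require that the restriction $w|_v$ of $w$ to the edges at each vertex $v$ belong to $\mathcal Y_\Delta$. This takes at most $2\nu\Delta/4=m/2$ equations. In both cases we pad with zero rows, and every row and column has at most $\Delta$ nonzero entries.

We claim that every $w\in\ker M$ with $\|w\|_1=1$ has a decomposition
$$w=b+e,\qquad\|b\|_2\le32\kappa^4,\qquad\|e\|_1\le\theta/2.\tag{14}$$
For $m\le\Delta$, take $e=0$. Assume now that $m>\Delta$.

**Step 2: Bound the flat part.** The numbers $\|w|_v\|_1$ have mean $1$ on each side of the graph. Let $L_1$ be the set of left vertices at which this number exceeds $2/\alpha$. Its density is at most $\alpha/2$. Let $w'$ be $w$ with the edges at $L_1$ set to zero. Kashin's inequality at the other left vertices gives $\|w'\|_2\le2\kappa/\alpha$.

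Let $R_2$ be the set of right vertices with more than $\alpha\Delta$ edges to $L_1$. By (4), its density is at most $2\lambda^2/\alpha$. At every other right vertex, (13) gives $\|w|_v\|_2\le2\kappa\|w'|_v\|_2$. Hence $w$, with the edges at $R_2$ set to zero, has $\|\cdot\|_2$-norm at most $4\kappa^2/\alpha=16\kappa^4$.

Define $L_2$ in the same way with the sides exchanged. Let $e$ equal $w$ on the edges between $L_2$ and $R_2$ and zero elsewhere. Then $b=w-e$ satisfies $\|b\|_2\le32\kappa^4$.

**Step 3: Bound the remainder.** For $X\subset L_2$ and $Y\subset R_2$, the spectral bound shows that the number of edges between $X$ and $Y$ is at most
$$\Delta\Big(\frac{|X||Y|}\nu+\lambda\sqrt{|X||Y|}\Big)\le\lambda'\Delta\,\frac{|X|+|Y|}2.$$
Every nonempty induced subgraph on $L_2\cup R_2$ therefore has a vertex of degree at most $\lambda'\Delta$. Removing such vertices one at a time assigns each edge between $L_2$ and $R_2$ to an endpoint, with at most $\lambda'\Delta$ edges per vertex. By (12),
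$$\|e\|_1\le\frac1m\sum_v\Delta\kappa\sqrt{\lambda'}\,\|w|_v\|_1=2\kappa\sqrt{\lambda'}\le\frac\theta2.$$
This proves (14).

**Step 4: Extend to all vectors.** Given $w\in\mathbb R^m$, let $w^0$ be a nearest point of $\ker M$ in the norm $\|\cdot\|_1$. Then $\|w^0\|_1\le2\|w\|_1$. Multiplying $M$ by a large enough scalar ensures that $\|w-w^0\|_1\le\theta\|Mw\|_1$ for all $w$.

Apply (14) to $w^0$ by homogeneity, and add $w-w^0$ to the remainder. This proves the lemma with $\kappa_1=64\kappa^4$. ∎

## 6 Conclusions

Universal Kolmogorov–Arnold networks with $n$ inputs and $m$ outputs have optimal size $\Theta(n+m)$, for both exact representation and uniform approximation. The product $nm$, which is necessary for differentiable edge functions, disappears for continuous ones. A narrow bottleneck with sparse skip connections likewise becomes universal.

These results concern expressive power only. The constants are large, the univariate functions are necessarily irregular, and we give no bound on numerical precision and no training guarantee. The least depth that permits linear size remains open: for $m=n$ it tends to infinity and is $O((\log\log n)^2)$. It would also be useful to find the best dependence of $k$ on $\epsilon$ in Theorem 2.
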